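\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\bs}{{\bm{s}}}
\newcommand{\br}{{\bm{r}}}
\newcommand{\ba}{{\bm{a}}}

\title{\LARGE\textbf{The Volume of Integrator Reach Sets\\ by One Change of Variables}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Haddad--Halder formula for the volume of the reach set of a chain of $d\geq 2$ integrators, with one control in $[-\mu,\mu]$ and a single initial state. An elementary minimization shows that $d$ switching times serve as coordinates on the reach set. Their Jacobian is a Vandermonde determinant, and the formula is a Riemann sum for its integral. The proof uses calculus and linear algebra, and no convex geometry. For the same sets, we also recover the known product form of the volume and the known diameter.
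\end{abstract}

\section{Introduction}
Let $d\geq 2$ and $\mu>0$. This note concerns the chain of integrators
\begin{align}
\dot{x}_{1}=x_{2},\;\ldots,\;\dot{x}_{d-1}=x_{d},\quad \dot{x}_{d}=u,\quad |u|\leq\mu.
\label{Dyn}
\end{align}
For $\bm{x}_{0}\in\mathbb{R}^{d}$ and $t>0$, its \emph{forward reach set} is
\begin{align}
\mathcal{R}(\{\bm{x}_{0}\},t):=\big\{\bm{x}(t)\mid\;&\text{(\ref{Dyn}) holds},\;\bm{x}(0)=\bm{x}_{0},\nonumber\\
&u\text{ is measurable}\big\}.
\label{Reach}
\end{align}
Haddad and Halder \cite[Thm.~1]{HH20} expressed the volume of (\ref{Reach}) as a limit of sums of Vandermonde determinants. The result gives an exact value against which outer approximations of (\ref{Reach}) can be measured. Earlier work has approached this volume in two ways.

\emph{First}, one can approximate the set. The proof in \cite{HH20} writes (\ref{Reach}) as a Hausdorff limit of zonotopes, and then invokes two theorems of convex geometry: the continuity of volume on compact convex sets \cite{Schneider}, and the McMullen--Shephard formula, which is obtained by dissecting a zonotope into parallelepipeds \cite{Shephard}. The sequel \cite[Thm.~5]{HH23} keeps the zonotope viewpoint and evaluates the limit.

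\emph{Second}, one can start from the boundary. Support functions and convex duality yield a parameterization of the boundary by $d-1$ switching times; see \cite[Prop.~2]{HH23} and \cite[Thm.~2]{HKH}. Haddad, Khodary and Halder \cite[Thms.~4--5]{HKH} fill in the set with chords through its center and change variables. Their Jacobian has a column that depends on all the switching times, so it is not the determinant of \cite{HH20}.

Here we allow one more switching time and parameterize the whole set at once. The Jacobian is then exactly the Vandermonde determinant. The only thing to check is that the parameterization is onto and, off a null set, one-to-one, and each of these takes one paragraph. We need no limit of sets, dissection, support function or description of the boundary. We do not even need to know beforehand that (\ref{Reach}) is convex or closed.

The ingredients have a long history. Matching $d$ moments of a bounded function by a step function belongs to Markov's moment problem, where $L^{1}$ minimization is a standard tool \cite{KN}; see also \cite{GR}. Thus the statement of Proposition~\ref{PropChart} below is classical. Moving the roots of an extremal polynomial into a convex set is an idea of Fej\'er \cite{Fejer}. Karlin and Shapley \cite{KS} computed the volume of the moment space of probability measures from the Jacobian of a similar parameterization. Simplices of switching times were recently studied for nonlinear systems, using topological degree, in \cite{CPSA}. Our contribution is the short, self-contained proof of \cite[Thm.~1]{HH20} that results from combining the classical ideas.

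Section~\ref{SecSwitch} sets up the parameterization. Section~\ref{SecVol} treats the volume, and Section~\ref{SecWidth} the diameter. Section~\ref{SecConcl} concludes. The proofs for Section~\ref{SecFunctionals} are in the Appendix.

\section{Switching Time Coordinates}\label{SecSwitch}

\subsection{Preliminaries}
Put
\begin{align*}
\bm{\xi}(\tau)&:=\begin{pmatrix}\frac{\tau^{d-1}}{(d-1)!}&\cdots&\tau&1\end{pmatrix}^{\!\top},\\
\bm{\zeta}(\tau)&:=\int_{0}^{\tau}\bm{\xi}=\begin{pmatrix}\frac{\tau^{d}}{d!}&\cdots&\frac{\tau^{2}}{2}&\tau\end{pmatrix}^{\!\top}.
\end{align*}
Integrating (\ref{Dyn}) gives $\bm{x}(t)=\bm{c}+\int_{0}^{t}u(t-\tau)\bm{\xi}(\tau)\,\dd\tau$, where $\bm{c}$ is the state reached with $u\equiv0$. Hence
\begin{align}
\mathcal{R}(\{\bm{x}_{0}\},t)=\bm{c}+\mu\mathcal{K},
\label{Translate}
\end{align}
where $\mathcal{K}$ is the set of all vectors
\[
\bm{E}(v):=\int_{0}^{t}v(\tau)\bm{\xi}(\tau)\,\dd\tau
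\]
with $v:[0,t]\to[-1,1]$ measurable. The components of $\bm{\xi}$ form a basis of the real polynomials $q$ of degree less than $d$, so
\begin{align}
\bm{E}(v)=\bm{E}(w)\;\Leftrightarrow\;\int_{0}^{t}(w-v)\,q=0\;\text{ for all such }q.
\label{Test}
\end{align}

\subsection{Parameterization of the Integrator Reach Set}
For $\bs$ in the simplex
\[
\mathcal{S}_{t}:=\{\bs\in\mathbb{R}^{d}\mid 0\leq s_{1}\leq\cdots\leq s_{d}\leq t\},
\]
define
\[
p_{\bs}(\tau):=\prod_{j=1}^{d}(\tau-s_{j}),\qquad \bm{\Phi}(\bs):=\bm{E}(\sgn p_{\bs})\in\mathcal{K}.
\]
Read from right to left, $\sgn p_{\bs}$ starts at $+1$ and flips at each of $s_{d},\ldots,s_{1}$. Therefore
\begin{align}
\bm{\Phi}(\bs)=\bm{\zeta}(t)-2\sum_{j=1}^{d}(-1)^{d-j}\bm{\zeta}(s_{j}).
\label{Phi}
\end{align}

\begin{proposition}\label{PropChart}
(\textbf{Switching times are coordinates})
The map $\bm{\Phi}$ sends $\mathcal{S}_{t}$ onto $\mathcal{K}$, and is one-to-one on the interior of $\mathcal{S}_{t}$.
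\end{proposition}

\begin{proof}
\emph{Onto.} Fix a measurable $v:[0,t]\to[-1,1]$. For real polynomials $p$, let
\[
J(p):=\int_{0}^{t}\big(|p|-vp\big),
\]
and note that the integrand is nonnegative. By compactness, some $\bs\in\mathcal{S}_{t}$ minimizes $J(p_{\bs})$. Then $p_{\bs}$ minimizes $J$ among \emph{all} real monic $p$ of degree $d$. Indeed, move each root of $p$ in $\mathbb{C}$ to the nearest point of $[0,t]$, which produces some $p_{\br}$ with $\br\in\mathcal{S}_{t}$. At any $\tau\in[0,t]$, this multiplies each real factor $\tau-z$, and each conjugate pair of factors $|\tau-z|^{2}$, by a number in $[0,1]$. It therefore does the same to $p$ and to the integrand, and so $J(p)\geq J(p_{\br})\geq J(p_{\bs})$. Consequently, for $\deg q<d$,
\[
0=\frac{\dd}{\dd\varepsilon}\bigg|_{\varepsilon=0}J(p_{\bs}+\varepsilon q)=\int_{0}^{t}(\sgn p_{\bs}-v)\,q.
\]
(We may differentiate under the integral because $p_{\bs}$ has finitely many zeros and the difference quotients are bounded by $2|q|$.) By (\ref{Test}), $\bm{E}(v)=\bm{\Phi}(\bs)$.

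\emph{One-to-one.} Let $\br,\bs$ be interior points with $\bm{\Phi}(\br)=\bm{\Phi}(\bs)$. Since $p_{\bs}-p_{\br}$ has degree less than $d$, (\ref{Test}) gives
\[
\int_{0}^{t}(\sgn p_{\bs}-\sgn p_{\br})(p_{\bs}-p_{\br})=0.
\]
The integrand is positive where the two signs differ, and zero elsewhere. So the step functions $\sgn p_{\bs}$ and $\sgn p_{\br}$ agree almost everywhere on $(0,t)$. They then jump at the same points, which means that $\br=\bs$.
\end{proof}

\begin{remark}
By Proposition~\ref{PropChart}, the set (\ref{Reach}) is compact. It is also unchanged if only piecewise constant controls are admitted.
\end{remark}

\section{Functionals of the Integrator Reach Set}\label{SecFunctionals}

\subsection{Volume}\label{SecVol}
Write $N:=d(d+1)/2$, and let
\[
V(\bs):=\prod_{1\leq\alpha<\beta\leq d}(s_{\beta}-s_{\alpha})=\det\big[s_{j}^{\,i-1}\big]_{i,j=1}^{d}
\]
be the Vandermonde determinant. Changing variables by $\bm{\Phi}$ gives the main result (proof in Appendix~\ref{AppVol}). Formula (\ref{VolLimit}) is \cite[Thm.~1]{HH20}.

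\begin{theorem}\label{ThmVol}
(\textbf{Volume})
For all $d\geq2$, $\mu>0$, $t>0$ and $\bm{x}_{0}\in\mathbb{R}^{d}$, the reach set (\ref{Reach}) has volume
\begin{align}
&\frac{(2\mu)^{d}\,t^{N}}{\prod_{k=1}^{d-1}k!}\int_{\mathcal{S}_{1}}V(\bs)\,\dd\bs\label{VolIntegral}\\
&=\frac{(2\mu)^{d}\,t^{N}}{\prod_{k=1}^{d-1}k!}\lim_{n\to\infty}\frac{1}{n^{N}}\!\sum_{0\leq i_{1}<\cdots<i_{d}\leq n}\!\!\!V(i_{1},\ldots,i_{d}).\label{VolLimit}
\end{align}
In particular, the limit exists.
\end{theorem}

The integral in (\ref{VolIntegral}) is a special case of Selberg's. Evaluating it gives the single-input case of \cite[Thm.~5]{HH23}. This step is not needed for Theorem~\ref{ThmVol}. To keep the note self-contained, Appendix~\ref{AppProduct} carries it out by an induction due to DiPippo and Howe \cite{DH}.

\begin{corollary}\label{CorProduct}
(\textbf{Product form})
In the setting of Theorem~\ref{ThmVol},
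\begin{align}
\vol\mathcal{R}(\{\bm{x}_{0}\},t)=(2\mu)^{d}\,t^{N}\prod_{k=1}^{d-1}\frac{k!}{(2k+1)!}.
\label{VolProduct}
\end{align}
\end{corollary}

As an illustration, take $d=2$. Then (\ref{Phi}) reads
\[
\bm{\Phi}(s_{1},s_{2})=\begin{pmatrix}t^{2}/2+s_{1}^{2}-s_{2}^{2}\\ t+2s_{1}-2s_{2}\end{pmatrix}.
\]
The sides $s_{1}=0$ and $s_{2}=t$ of the triangle $\mathcal{S}_{t}$ map to the two parabolic arcs bounding $\mathcal{K}$, and the side $s_{1}=s_{2}$ collapses to a corner. The Jacobian determinant is $4(s_{2}-s_{1})$, so the reach set has area $2\mu^{2}t^{3}/3$. For $d=3$ and $d=4$, formula (\ref{VolProduct}) gives $\mu^{3}t^{6}/45$ and $\mu^{4}t^{10}/18900$. All three values agree with \cite{HH20}.

\subsection{Width}\label{SecWidth}
The maximal width of a nonempty compact set equals the largest distance between two of its points, because $\max_{\|\bm{\eta}\|_{2}=1}\langle\bm{\eta},\bm{x}-\bm{y}\rangle=\|\bm{x}-\bm{y}\|_{2}$. With this observation, \cite[Thm.~2]{HH20} also follows directly from (\ref{Translate}) (proof in Appendix~\ref{AppDiam}).

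\begin{theorem}\label{ThmDiam}
(\textbf{Diameter})
In the setting of Theorem~\ref{ThmVol},
\[
\diam\mathcal{R}(\{\bm{x}_{0}\},t)=2\mu\|\bm{\zeta}(t)\|_{2}=2\mu\bigg(\sum_{j=1}^{d}\frac{t^{2j}}{(j!)^{2}}\bigg)^{\!1/2}.
\]
\end{theorem}

\section{Conclusions}\label{SecConcl}
For a single input and a single initial state, the integrator reach set is a polynomial image of the simplex of $d$ switching times, and the map is one-to-one on the interior of the simplex. The Haddad--Halder volume formula is the change of variables formula for this map, written as a limit of Riemann sums.

\appendix{}

\subsection{Proof of Theorem \ref{ThmVol}}\label{AppVol}
By (\ref{Phi}), $\bm{\Phi}$ is a polynomial map with $\partial\bm{\Phi}/\partial s_{j}=\pm2\bm{\xi}(s_{j})$. Taking the factorials out of the rows,
\[
|\det \mathrm{D}\bm{\Phi}(\bs)|=\frac{2^{d}\,V(\bs)}{\prod_{k=1}^{d-1}k!},
\]
which is positive on the interior of $\mathcal{S}_{t}$. The boundary of $\mathcal{S}_{t}$ has measure zero, and so does its image under the smooth map $\bm{\Phi}$. Hence (\ref{Translate}), Proposition~\ref{PropChart} and the change of variables formula give
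\[
\vol\mathcal{R}(\{\bm{x}_{0}\},t)=\frac{(2\mu)^{d}}{\prod_{k=1}^{d-1}k!}\int_{\mathcal{S}_{t}}V(\bs)\,\dd\bs.
\]
Since $V$ is homogeneous of degree $N-d$, rescaling $\mathcal{S}_{t}$ to $\mathcal{S}_{1}$ yields (\ref{VolIntegral}). For the same reason, the $n$th term of the sequence in (\ref{VolLimit}) equals
\[
\frac{1}{n^{d}}\sum_{0\leq i_{1}<\cdots<i_{d}\leq n}V\Big(\frac{i_{1}}{n},\ldots,\frac{i_{d}}{n}\Big).
\]
This is a Riemann sum of mesh $1/n$ for the continuous function $V$ on $\mathcal{S}_{1}$; the omitted grid points have two equal coordinates, so $V$ vanishes there. It therefore converges to $\int_{\mathcal{S}_{1}}V$. \hfill$\square$

\subsection{Proof of Corollary \ref{CorProduct}}\label{AppProduct}
We follow \cite[Prop.~2.2.2]{DH}, where the identity below is attributed to Robbins. For a list $\ba=(a_{1},\ldots,a_{m})$ of distinct positive integers, put
\begin{align*}
I(\ba)&:=\int_{0\leq s_{1}\leq\cdots\leq s_{m}\leq1}\det\big[s_{j}^{\,a_{i}-1}\big]_{i,j=1}^{m}\,\dd\bs,\\
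Q(\ba)&:=\frac{1}{a_{1}\cdots a_{m}}\prod_{i<j}\frac{a_{j}-a_{i}}{a_{j}+a_{i}}.
\end{align*}
We show that $I=Q$ by induction on $m$. For $m=1$, both equal $1/a_{1}$.

Let $m>1$ and $\sigma:=\sum_{i}a_{i}$, and write $\ba^{(i)}$ for $\ba$ with $a_{i}$ deleted. Replacing the upper limit $1$ by $T$ turns the integral into $T^{\sigma}I(\ba)$. Differentiating at $T=1$ sets $s_{m}=1$ in the integrand. Expanding along the last column, which now consists of ones, and using the induction hypothesis, we get
\[
\sigma I(\ba)=\sum_{i=1}^{m}(-1)^{m-i}Q(\ba^{(i)})=Q(\ba)\sum_{i=1}^{m}c_{i},
\]
where $c_{i}:=a_{i}\prod_{j\neq i}(a_{i}+a_{j})/(a_{i}-a_{j})$. In the partial fraction expansion
\[
\prod_{j=1}^{m}\frac{z+a_{j}}{z-a_{j}}=1+\sum_{i=1}^{m}\frac{2c_{i}}{z-a_{i}},
\]
the coefficients of $1/z$ at infinity give $\sum_{i}c_{i}=\sigma$. Thus $I(\ba)=Q(\ba)$.

Now take $\ba=(1,\ldots,d)$, for which $I(\ba)=\int_{\mathcal{S}_{1}}V$. We have $\prod_{i<j}(j-i)=\prod_{k=1}^{d-1}k!$ and
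\[
d!\prod_{i<j}(j+i)=\prod_{j=1}^{d}\frac{(2j-1)!}{(j-1)!}=\prod_{k=1}^{d-1}\frac{(2k+1)!}{k!}.
\]
Substituting into (\ref{VolIntegral}) gives (\ref{VolProduct}). \hfill$\square$

\subsection{Proof of Theorem \ref{ThmDiam}}\label{AppDiam}
The components of $\bm{\xi}$ are nonnegative on $[0,t]$, so $\mathcal{K}$ lies in the box $\prod_{i=1}^{d}[-\zeta_{i}(t),\zeta_{i}(t)]$. It also contains the opposite corners $\pm\bm{\zeta}(t)=\bm{E}(\pm1)$ of this box. Hence $\diam\mathcal{K}=2\|\bm{\zeta}(t)\|_{2}$, and (\ref{Translate}) gives the result. \hfill$\square$

\end{document}
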